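\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Alignment Games on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study alignment games whose ground set is a network. A Hider and a Searcher choose connected subsets of prescribed lengths, and the Searcher pays at one constant rate for the length she searches needlessly and at another for the length she misses. On the circle, the game is solved by rotational symmetry. We prove that the game has the same value as on the circle, for all pairs of lengths, if and only if the network has no bridge, and we construct optimal strategies on every bridgeless network.

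The strategies come from our main theorem. Every bridgeless network can be searched at unit speed, from a random starting point, so that the searched and unsearched parts both stay connected and the discovery time of every point other than a node is exactly uniformly distributed.

For a network with bridges, we find the exact time up to which an expanding search can remain uniform, and solve the game for lengths up to this threshold. For unrestricted lengths, computing the value is NP-hard even on stars. We also obtain a discrete version of the characterization for connected sets of edges, and prove Javaheri's conjecture that bridgeless graphs have chords of every length.
\end{abstract}

\section{Introduction}

Many interventions take place on networks. A contaminant occupies a connected part of a water system, and the utility must choose a connected part to isolate and flush. An infestation spreads along a system of canals, and a treatment crew works outward from wherever it is deployed. In each case, treating a healthy section is wasteful and leaving an affected section is harmful. The decision maker would like to randomize so that no location is favored, but the shape of the network may not allow it.

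\cite{gerum2025} introduced {\em alignment games} to model the trade-off between these two errors. A Hider picks a set $H$, a Searcher picks a set $S$, and the Searcher pays a cost for $S\setminus H$ and a penalty for $H\setminus S$. Their continuous games are played with connected subsets of the two simplest networks, and the solutions are very different. On a circle of length $1$, with cost $c$ and penalty $\pi$ per unit length, sets of lengths $\alpha$ and $\beta$ should be rotated at random, and the value is
\begin{equation}\label{eq:circle}
V_\circ(\alpha,\beta)\equiv c\beta(1-\alpha)+\pi\alpha(1-\beta).
\end{equation}
On the interval this formula fails in general, and for equal lengths the solution is given by coverings and packings. This raises the question of which feature of the circle is responsible for~\eqref{eq:circle}. Symmetry is not needed, since a player can slide a window around any Eulerian tour. But most networks have no such tour.

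We show that the responsible feature is the absence of bridges. A network of length $1$ has value $V_\circ(\alpha,\beta)$ for all $\alpha$ and $\beta$ if and only if it is bridgeless (Theorem~\ref{thm:game}). Moreover, one random object gives the optimal strategies for all lengths, costs and penalties. It is a search, with a random starting point, in which the searched and unsearched parts both stay connected and each point other than a node is discovered at a uniformly distributed time (Theorem~\ref{thm:main}).

When the lengths are fixed, the payoff depends only on the overlap of the two sets, so our game is a {\em geometric game} in the sense of \cite{ruckle1983}. The overlap game on a discrete line was solved by \cite{baston1989}. The searches we use are the {\em expanding searches} of \cite{alpern2013}, who showed that every bridgeless network has an expanding search that can be run backwards. Mixing it with its reverse gives discovery times with {\em mean} $1/2$. Theorem~\ref{thm:main} controls their whole distribution, which is what the alignment game requires.

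The closest earlier work is that of \cite{javaheri}, who extends the chord problem of \cite{levy1934} from an interval to a graph. He conjectures that a graph is bridgeless exactly when every function of mean zero integrates to zero over some connected set of each length. He proves that bridges are an obstruction, and proposes to prove the converse by finding random connected sets that cover the graph evenly. He establishes the chord property for Eulerian graphs and, on bridgeless graphs, for lengths up to the girth. His results leave the conjecture open even for two nodes joined by three arcs. Even coverings by paths no longer than the girth also appear in the patrolling games of \cite{alpern2022}. The single length $1/2$ is covered by results on splitting a network into two connected halves \citep{bei2019,lidbetter2024}. Partitions do not suffice in general: \cite{junger1985} show that the edges of a bridgeless graph need not split into connected sets of size four, even if one smaller set is allowed. Theorem~\ref{thm:main} gives even coverings of every length on every bridgeless network, and so proves Javaheri's conjecture.

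Our proof builds the network one ear at a time, as in \cite{robbins1939}. Inserting ears into an ordering so as to preserve connectivity is also a known device \citep{alpern2013,bei2019}. The difficulty is that uniformity is too weak a hypothesis for such an induction. We replace it by a property that does not mention lengths, which we call {\em reciprocity}: the set explored from $r$ before finding $x$ has the same distribution as the set explored from $x$ before finding $r$. Reciprocity implies uniformity. It also allows two searches to be spliced together, which is the step needed to add an ear.

Section~\ref{sec:def} defines the game, and Section~\ref{sec:bridgeless} solves it on bridgeless networks. In Section~\ref{sec:bridges} we turn to networks with bridges, for which we give an exact threshold, bounds on the value and a hardness result. Section~\ref{sec:discrete} treats the discrete game, and Section~\ref{sec:apps} gives applications to chords, search and fair division.

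\section{Game Definition}\label{sec:def}

A {\em network} $Q$ is a finite connected graph, with loops and parallel arcs allowed, in which each arc is identified with an interval of positive length. We write $\lambda$ for the length measure and assume that $\lambda(Q)=1$. A {\em bridge} is an arc that lies on no cycle. A {\em region} is a nonempty closed connected subset of $Q$.

Fix $c,\pi>0$. In the game $\Gamma(Q,\alpha,\beta)$, the Hider chooses a region $H$ of length $\alpha$ and the Searcher chooses a region $S$ of length $\beta$. The payoff, which he maximizes and she minimizes, is
\begin{equation}\label{eq:payoff}
P(H,S)=c\lambda(S\setminus H)+\pi\lambda(H\setminus S)=c\beta+\pi\alpha-(c+\pi)\lambda(H\cap S).
\end{equation}
The game is trivial if either length is $0$ or $1$. A region meets each arc in at most two intervals, so the regions of a given positive length form a compact space under the metric $\lambda(A\triangle B)$. The payoff is continuous, so the game has a value $V(Q,\alpha,\beta)$ and both players have optimal mixed strategies \citep{glicksberg1952}.

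A random region $H$ of length $\alpha$ is a {\em uniform strategy} if $\Pr(x\in H)=\alpha$ for almost every $x\in Q$.

\begin{lemma}\label{lem:uniform}
Let $Q$ be any network.
\begin{enumerate}[(i)]
\item A uniform Hider strategy of length $\alpha$ has expected payoff $V_\circ(\alpha,\beta)$ against every measurable set of length $\beta$, and similarly for the Searcher. Hence, if both players have uniform strategies, these are optimal.
\item $V(Q,\alpha,\alpha)\le V_\circ(\alpha,\alpha)$, with equality if and only if there is a uniform strategy of length $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p(x)=\Pr(x\in H)$. The expected overlap with a set $S$ is $\int_S p\,d\lambda$, so part (i) follows from~\eqref{eq:payoff}.

For part (ii), let $H$ be optimal for the Hider. The Searcher may play an independent copy of $H$. Since $\int p\,d\lambda=\alpha$, this gives
\[
V(Q,\alpha,\alpha)\le(c+\pi)\Big(\alpha-\int p^2\,d\lambda\Big)=V_\circ(\alpha,\alpha)-(c+\pi)\int(p-\alpha)^2\,d\lambda .
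\]
So equality in (ii) forces $H$ to be uniform. The converse follows from part (i).
\end{proof}

Our uniform strategies will be obtained by stopping a search. Consider a finite sequence of directed segments of arcs that cover $Q$ and have disjoint interiors. Traverse them in turn at unit speed, and let $X(t)$ be the closed set traversed by time $t$. The sequence is an {\em expanding search} if $X(t)$ is connected for all $t$. Equivalently, each segment after the first starts at a point of an earlier one. The starting point of the search is not prescribed. The {\em discovery time} of a point $x$ is $T(x)=\min\{t:x\in X(t)\}$, and distinct points have distinct discovery times.

An expanding search is {\em reversible} if reversing the order and the directions of its segments gives another expanding search. In that case both $X(t)$ and the closure of its complement are regions for $0<t<1$. A random expanding search is {\em uniform up to time $\theta$} if
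\[
\Pr(T(x)\le t)=t\qquad\text{for all } t\in[0,\theta]\text{ and all points $x$ that are not nodes.}
\]
Then $X(\alpha)$ is a uniform strategy for each $\alpha\le\theta$. If $\theta=1$, we call the search {\em uniform}.

\section{Alignment Games on Bridgeless Networks}\label{sec:bridgeless}

We begin by stating the main theorem and the solution of the game that follows from it.

\begin{theorem}\label{thm:main}
Every bridgeless network has a uniform random expanding search, all of whose realizations are reversible.
\end{theorem}

\begin{theorem}\label{thm:game}
For a network $Q$ and constants $c,\pi>0$, the following are equivalent.
\begin{enumerate}[(i)]
\item $Q$ is bridgeless.
\item $Q$ has a uniform strategy of every length.
\item $V(Q,\alpha,\beta)=c\beta(1-\alpha)+\pi\alpha(1-\beta)$ for all $\alpha,\beta\in[0,1]$.
\end{enumerate}
In this case it is optimal for the Hider and the Searcher to run the search of Theorem~\ref{thm:main} until times $\alpha$ and $\beta$, respectively.
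\end{theorem}

To illustrate, let $Q$ consist of two nodes joined by three arcs of length $1/3$. Start at a uniformly random point and move to one of the two nodes, chosen by a fair coin. Search the other two arcs in a random order, both directed away from that node. Finally, search the rest of the first arc, from the other node back to the start. This search is reversible. For a point at distance $s$ from a node, the density of the discovery time is
\[
\tfrac12\big(\mathbf 1_{[s,\,2/3+s]}+\mathbf 1_{[1/3-s,\,1-s]}\big)
+\tfrac12\big(\mathbf 1_{[0,\,s]}+\mathbf 1_{[2/3+s,\,1]}+\mathbf 1_{[0,\,1/3-s]}+\mathbf 1_{[1-s,\,1]}\big).
\]
The first term comes from starts on the other two arcs and the second from starts on the point's own arc. Their sum is $1$ almost everywhere on $[0,1]$.

Subsection~\ref{sec:sweeps} identifies the reason for this cancellation, Subsection~\ref{sec:ears} gives the general construction, and Subsection~\ref{sec:solution} completes the proofs.

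\subsection{Reciprocal Sweeps}\label{sec:sweeps}

Let $N$ be a network whose nodes all have degree $2$ or $3$. A point is {\em regular} if it is not a node of degree $3$. Removing all the nodes and a regular point $r$ leaves finitely many open {\em segments}. A {\em sweep from $r$} is a linear order on the points of $N\setminus\{r\}$ with the following properties.
\begin{enumerate}
\item[(S1)] The points of each segment are listed consecutively, in one of the two directions. The order begins with a segment directed away from $r$ and ends with a segment directed toward $r$.
\item[(S2)] Every initial part and every final part of the order is a connected set.
\end{enumerate}
By (S1), $r$ is a limit point of every nonempty initial or final part, so these sets remain connected when $r$ is added.

Suppose that we have a random sweep $\sigma_r$ from each regular point $r$. For $x\ne r$, let $A(r,x)$ be the set of points that strictly precede $x$ in $\sigma_r$. This random set contains neither $r$ nor $x$. We call the family $(\sigma_r)$ {\em reciprocal} if
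\begin{equation}\label{eq:recip}
A(r,x)\text{ and }A(x,r)\text{ have the same distribution, for all distinct regular } r,x.
\end{equation}
There are finitely many sweeps from $r$, each described by a list of nodes and directed segments. In all our constructions the probability of each list stays constant as $r$ moves within an open arc, so there are no difficulties of measurability.

\begin{lemma}\label{lem:average}
Let $(\sigma_r)$ be a reciprocal family and let $\mu$ be a nonatomic probability measure on $N$. Choose $R$ according to $\mu$, and then draw $\sigma_R$. For every regular point $x$, the variable $\mu(A(R,x))$ is uniformly distributed on $[0,1]$.
\end{lemma}

\begin{proof}
Fix a sweep from $x$ and lay its segments end to end on a line. Then $r\mapsto\mu(A(x,r))$ is the distribution function of a nonatomic measure, so
\begin{equation}\label{eq:clock}
\mu\{r:\mu(A(x,r))\le t\}=t\qquad(0\le t\le1).
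\end{equation}
Almost every $r$ is regular and different from $x$. Using \eqref{eq:recip}, and then Fubini's theorem and~\eqref{eq:clock},
\[
\Pr\big(\mu(A(R,x))\le t\big)=\int\Pr\big(\mu(A(r,x))\le t\big)\,d\mu(r)=\int\Pr\big(\mu(A(x,r))\le t\big)\,d\mu(r)=t.\qedhere
\]
\end{proof}

\subsection{Adding an Ear}\label{sec:ears}

\begin{proposition}\label{prop:recip}
Every bridgeless network with maximum degree at most $3$ has a reciprocal family of sweeps.
\end{proposition}

\begin{proof}
An {\em ear} of a subnetwork is an open path, disjoint from the subnetwork, whose two ends lie in it. The given network can be built from a cycle by adding ears. Indeed, take an unused arc at a node of the current subnetwork, and follow a cycle through that arc until it first returns to the subnetwork. Degrees are at least $2$ in the subnetwork and at most $3$ in the whole network, so the ends of each ear are distinct and have degree $2$ in the subnetwork. We keep nodes of degree $2$ as nodes throughout.

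We use induction on the number of ears. On a cycle, let $\sigma_r$ go once around from $r$ in a direction chosen by a fair coin. Then $A(r,x)$ is equally likely to be either of the two open paths between $r$ and $x$, so \eqref{eq:recip} holds.

Now suppose that $N$ has a reciprocal family $(\sigma_r)$, and let $N'=N\cup E$, where $E$ is an ear with ends $u$ and $v$. The regular points of $N'$ are the points of $E$ and the regular points of $N$ other than $u$ and $v$. For $y,z\in E\cup\{u,v\}$, write $(y,z)$ for the open subpath of $E$ between them, directed from $y$ to $z$ when it appears in an order.

\medskip
\textbf{Step 1: crossing $N$ from $u$ to $v$.}
Since $u$ and $v$ are regular in $N$, the sets $A(u,v)$ and $A(v,u)$ have the same distribution. Draw a set $D$ from this distribution. Then draw $\sigma_u$ conditioned on $A(u,v)=D$ and $\sigma_v$ conditioned on $A(v,u)=D$. Each of the two sweeps has its original distribution. Define a random order $\rho_{uv}$ on $N$ by listing
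\[
u,\qquad D\text{ in the order }\sigma_u,\qquad N\setminus(D\cup\{u,v\})\text{ in the order }\sigma_v,\qquad v.
\]

All initial and final parts of $\rho_{uv}$ are connected. To see this, cut the order into an initial part $I$ containing $u$ and a final part $J$ containing $v$. If $I\subseteq D\cup\{u\}$, then $I\setminus\{u\}$ is an initial part of $\sigma_u$, and $J$ is the complementary final part. Otherwise, since $D\cup\{u\}$ is an initial part of $\sigma_v$, so is $I$, and $J\setminus\{v\}$ is the complementary final part. In either case $I$ and $J$ are connected, by (S2) and the observation following it.

For a regular point $x\ne u,v$ of $N$, let $B_{uv}(x)$ be the set of points that precede $x$ in $\rho_{uv}$. It contains $u$ and not $v$. The event $x\in D$ is the same as the event $v\notin A(u,x)$, and on it $B_{uv}(x)=A(u,x)\cup\{u\}$. The event $x\notin D$ is the same as the event $u\in A(v,x)$, and on it $B_{uv}(x)=A(v,x)$. Hence, for every set $B$ with $u\in B\subseteq N\setminus\{v\}$,
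\begin{equation}\label{eq:splice}
\Pr(B_{uv}(x)=B)=\Pr(A(u,x)=B\setminus\{u\})+\Pr(A(v,x)=B).
\end{equation}
Define $\rho_{vu}$ in the same way, with $u$ and $v$ exchanged.

\medskip
\textbf{Step 2: the new sweeps.}
Choose $w\in\{u,v\}$ by an independent fair coin, and let $\bar w$ be the other end of $E$. For a regular point $r$ of $N'$, define $\sigma'_r$ as follows.
\begin{enumerate}[(a)]
\item If $r\in N$, draw $\sigma_r$, and direct $E$ from the end that is earlier in $\sigma_r$ to the end that is later. Insert $E$ immediately after $w$ if $w$ is the earlier end, and immediately before $w$ if it is the later end.
\item If $r\in E$, list $(r,w)$, then $N$ in the order $\rho_{w\bar w}$, then $(\bar w,r)$.
\end{enumerate}
Property (S1) is clear, since $D$ is a union of nodes and open arcs. In (a), an initial part of $\sigma'_r$ is the union of an initial part of $\sigma_r$ and an initial part of $E$. If the latter is nonempty, the former contains the earlier end of $E$, so the union is connected. The same argument applies to final parts, using the later end. In (b), property (S2) follows from Step~1, because $\rho_{w\bar w}$ begins at $w$ and ends at $\bar w$.

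\medskip
\textbf{Step 3: reciprocity.}
Let $x,y$ be distinct regular points of $N'$, and let $A'(x,y)$ be the set of points preceding $y$ in $\sigma'_x$. There are three cases.

{\em Case 1: $x,y\in N$.} The ear precedes $y$ in $\sigma'_x$ exactly when $w$ does. So $A'(x,y)$ equals $A(x,y)\cup E$ if $w\in A(x,y)$, and $A(x,y)$ otherwise. The same rule produces $A'(y,x)$ from $A(y,x)$. As $w$ is independent of the old sweeps, the two distributions agree.

{\em Case 2: $x,y\in E$.} Each of $A'(x,y)$ and $A'(y,x)$ is equally likely to be the open path $(x,y)$ or the complement of its closure in $N'$.

{\em Case 3: $x\in N$ and $y\in E$.} Both sets have the form $(u,y)\cup B$ with $u\in B\subseteq N\setminus\{v\}$, or the corresponding form with $u$ and $v$ exchanged. By symmetry, it is enough to consider the first form. By rule (b),
\[
\Pr\big(A'(y,x)=(u,y)\cup B\big)=\tfrac12\Pr(B_{uv}(x)=B).
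\]
By rule (a), $A'(x,y)=(u,y)\cup B$ occurs in exactly two ways: either $w=u$ and $A(x,u)=B\setminus\{u\}$, or $w=v$ and $A(x,v)=B$. (Each of these conditions implies that $u$ precedes $v$ in $\sigma_x$.) Therefore
\[
\Pr\big(A'(x,y)=(u,y)\cup B\big)=\tfrac12\Pr(A(x,u)=B\setminus\{u\})+\tfrac12\Pr(A(x,v)=B).
\]
The two probabilities are equal by \eqref{eq:splice} and reciprocity in $N$. This completes the induction.
\end{proof}

\subsection{Solution of the Game}\label{sec:solution}

The sweeps do not depend on lengths, so we can remove the restriction on degrees by adding arcs of measure zero. Given a network $Q$, replace each node of degree $d\ge4$ by a cycle of $d$ new arcs, and attach one of the $d$ old arc ends to each node of this cycle. We call the resulting network $N$ the {\em expansion} of $Q$. It has maximum degree at most $3$ and the same bridges as $Q$. Let $\phi:N\to Q$ be the continuous map that contracts the new cycles. We identify the open old arcs with their images, and regard a nonatomic measure on $Q$ as a measure on $N$ that vanishes on the new arcs.

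\begin{proof}[Proof of Theorem~\ref{thm:main}]
The expansion $N$ has a reciprocal family by Proposition~\ref{prop:recip}. Choose $R$ according to $\lambda$, draw $\sigma_R$, and traverse the segments of the old arcs in the order and directions it prescribes.

For $0<t<1$, take an initial part $I$ of $\sigma_R$ with $\lambda(I)=t$. The set $\phi(I)$ is connected, and it differs from the closed set $X(t)$ in finitely many points. Neither set has isolated points, so $X(t)$ is the closure of $\phi(I)$ and is connected. The same argument for final parts shows that the search is reversible.

If $x$ is not a node, then $T(x)=\lambda(A(R,x))$ with probability $1$. By Lemma~\ref{lem:average}, the search is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Theorem~\ref{thm:main} shows that (i) implies (ii). Lemma~\ref{lem:uniform}(i) shows that (ii) implies (iii) and that the stated strategies are optimal.

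To see that (iii) implies (i), we use the obstruction in \citet[Proposition~6.1]{javaheri}. Suppose that $Q$ has a bridge of length $\ell$, and let $1-\ell/3<\alpha<1$. A region that misses a point of the middle third of the bridge lies on one side of that point, so its length is at most $1-\ell/3$. Thus every region of length $\alpha$ contains the middle third, and there is no uniform strategy of length $\alpha$. By Lemma~\ref{lem:uniform}(ii), $V(Q,\alpha,\alpha)<V_\circ(\alpha,\alpha)$.
\end{proof}

The solution on a bridgeless network is insensitive to the precise strategy sets. By Lemma~\ref{lem:uniform}(i), it is unchanged if either player may use any measurable set of the given length. By reversibility, it is also unchanged if either player must leave the closure of the rest of the network connected.

The variants with a free length also have the values that \cite{gerum2025} found on the circle. If only the Searcher chooses her length, the uniform Hider strategy guarantees $\min_\beta V_\circ(\alpha,\beta)=\min\{\pi\alpha,c(1-\alpha)\}$, and she attains this with a single point or with all of $Q$. Likewise, if only the Hider chooses his length, the value is $\max\{c\beta,\pi(1-\beta)\}$.

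For later use, we record what the construction gives for other measures.

\begin{corollary}\label{cor:measure}
Let $Q$ be bridgeless, let $\mu$ be a nonatomic probability measure on $Q$, and let $0<\alpha<1$. There is a random pair of regions $H,H'$, with union $Q$ and finite intersection, such that $\mu(H)=\alpha$ always and $\Pr(x\in H)=\alpha$ for every point $x$ that is not a node.
\end{corollary}

\begin{proof}
Choose $R$ according to $\mu$, and let $I=\{x:\mu(A(R,x))\le\alpha\}$. This is an initial part of $\sigma_R$, and $\mu(I)=\alpha$ by~\eqref{eq:clock}. Let $J$ be the complementary final part, and let $H$ and $H'$ be the closures of $\phi(I)$ and $\phi(J)$. A point other than a node or $R$ lies in $H$ exactly when it lies in $I$, so Lemma~\ref{lem:average} applies.
\end{proof}

\section{Alignment Games on Networks with Bridges}\label{sec:bridges}

A bridge rules out uniform strategies of length close to $1$, but shorter ones may still exist. Subsection~\ref{sec:threshold} determines how long a search can remain uniform, and Subsection~\ref{sec:arbitrary} considers the game with arbitrary lengths.

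\subsection{A Sharp Threshold}\label{sec:threshold}

Deleting the interior of a bridge leaves two components, which we call its {\em sides}. Let $\tau(Q)$ be the least length of a side of a bridge, with $\tau(Q)=1$ if there are no bridges. If $Q$ has a node of degree $1$ then $\tau(Q)=0$. Otherwise $\tau(Q)$ is at least the girth, and it may be much larger.

\begin{theorem}\label{thm:threshold}
A network $Q$ has a random expanding search that is uniform up to time $\theta\in[0,1]$ if and only if $\theta\le\tau(Q)$. In particular,
\[
V(Q,\alpha,\beta)=c\beta(1-\alpha)+\pi\alpha(1-\beta)\qquad\text{whenever }\alpha,\beta\le\tau(Q).
\]
\end{theorem}

\begin{proof}
The formula follows from the first statement and Lemma~\ref{lem:uniform}. By Theorem~\ref{thm:main} we may assume that $Q$ has a bridge. Write $\tau=\tau(Q)$.

First suppose that some search is uniform up to a time $\theta>\tau$, and fix $t_0\in(\tau,\theta)$. Take a bridge with a side $K$ of length $\tau$. Choose interior points $x,y$ of this bridge at distance less than $t_0-\tau$ from $K$, with $x$ nearer to $K$. A region that contains $x$ but not $y$ has length less than $t_0$. So for $t\in[t_0,\theta]$, the event $T(x)\le t$ implies the event $T(y)\le t$. Both have probability $t$, so almost surely they coincide for all rational $t$ in this range. Hence $T(x)=T(y)$ almost surely on the event $t_0<T(x)<\theta$. This event has positive probability, but distinct points have distinct discovery times, a contradiction.

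It remains to construct a search that is uniform up to time $\tau$. If $\tau=0$, any search that starts at a node will do, so let $\tau>0$. Then all degrees in the expansion $N$ are $2$ or $3$. Deleting the interiors of the bridges of $N$ leaves components that the bridges join in the pattern of a tree. Let $K_1,\dots,K_m$ be the leaves of this tree. Each $K_i$ is a side of a bridge, so it is a bridgeless network with $\lambda(K_i)\ge\tau$.

Every side of a bridge contains some $K_i$. So every arc of $N$ lies on a cycle or on a path between two of the $K_i$. As in the proof of Proposition~\ref{prop:recip}, we can therefore build $N$ from $K_1\cup\dots\cup K_m$ by adding ears, the ends of each ear being distinct nodes of degree $2$ in the current subnetwork $M$. This time $M$ may be disconnected.

A {\em partial sweep} of $M$ from $r$ lists some of the nodes other than $r$ and some of the segments, each with a direction. It must begin with a segment directed away from $r$, have connected initial parts, and list a set of measure at least $\tau$. We put $A(r,x)=\infty$ if $x$ is not listed, with the conventions $\infty\cup B=\infty$ and $\lambda(\infty)=\infty$. We claim that each $M$ has a family of random partial sweeps satisfying~\eqref{eq:recip}.

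For $M=K_1\cup\dots\cup K_m$, apply Proposition~\ref{prop:recip} to each $K_i$. When an ear $E$ with ends $u,v$ is added, choose $w\in\{u,v\}$ by an independent fair coin and use the following rules.
\begin{enumerate}
\item[(a$'$)] If $r\in M$, draw $\sigma_r$. If $w$ is listed, insert $E$ immediately after $w$, directed away from $w$.
\item[(b$'$)] If $r\in E$, list $(r,w)$, then $w$, then $\sigma_w$.
\end{enumerate}
Both rules give partial sweeps. Let $x,y$ be distinct regular points of $M\cup E$. If $x,y\in M$, then Case~1 of Proposition~\ref{prop:recip} applies unchanged. If $x,y\in E$, then each of $A'(x,y)$ and $A'(y,x)$ is equally likely to be $(x,y)$ or $\infty$. If $x\in M$ and $y\in E$, then
\[
A'(x,y)=A(x,w)\cup\{w\}\cup(w,y),\qquad A'(y,x)=A(w,x)\cup\{w\}\cup(w,y),
\]
and these have the same distribution. This proves the claim.

For a partial sweep, \eqref{eq:clock} holds with $\mu=\lambda$ for all $t\le\tau$. So if $R$ is chosen according to $\lambda$, the proof of Lemma~\ref{lem:average} gives $\Pr(\lambda(A(R,x))\le t)=t$ for $t\le\tau$. Project $\sigma_R$ to $Q$ as in the proof of Theorem~\ref{thm:main}, and complete it to an expanding search by any fixed rule. An unlisted point other than a node or $R$ is discovered after time $\tau$, so this search is uniform up to time $\tau$.
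\end{proof}

These simpler rules also give an efficient way to play on a bridgeless network. Start the induction from a single cycle, and append $(\bar w,r)$ at the end of rule (b$'$). All points other than $r$ are then listed, and reciprocity for $x,y\in E$ holds as in Case~2 of Proposition~\ref{prop:recip}. The resulting search is uniform, though not necessarily reversible. Each rule uses just one order from the previous stage. So an optimal strategy can be sampled in polynomial time from one uniform point, one coin toss for the cycle and one for each ear.

The ``only if'' part of Theorem~\ref{thm:threshold} concerns searches, and uniform strategies may exist for particular lengths above $\tau(Q)$. For example, the interval has one of length $1/n$ for every $n$. However, the range of lengths in the formula for the value cannot be enlarged in general. Let $Q$ consist of two loops joined by a bridge, all of length $1/3$, and let $\alpha=1/3+\varepsilon$ with $0<\varepsilon<1/6$. Every region of length $\alpha$ meets a loop, and then contains the adjacent length $\varepsilon$ of the bridge. In a uniform strategy, the points of the loop are covered as often as those of this piece, so a region that meets the loop almost surely contains all of it. The middle of the bridge is then never covered. So there is no uniform strategy, and $V(Q,\alpha,\alpha)<V_\circ(\alpha,\alpha)$.

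\subsection{Arbitrary Lengths}\label{sec:arbitrary}

If the bridges are short, the value stays close to that of the circle.

\begin{proposition}\label{prop:bounds}
If the bridges of $Q$ have total length $b$, then for all $\alpha,\beta\in(0,1)$,
\[
-(c+\pi)\,\alpha\min\{b,\beta\}\ \le\ V(Q,\alpha,\beta)-V_\circ(\alpha,\beta)\ \le\ (c+\pi)\,\frac{\alpha\beta b}{1+b}.
\]
\end{proposition}

\begin{proof}
Add a parallel copy of each bridge, to obtain a bridgeless network $Q^+$ of length $1+b$. Let $\psi:Q^+\to Q$ fold each copy onto its original.

By Theorem~\ref{thm:main}, after rescaling, $Q^+$ has a random region of length $\beta$ that covers almost every point with probability $\beta/(1+b)$. Its image under $\psi$ is a region of length at most $\beta$, which the Searcher enlarges to length $\beta$. Her expected overlap with any Hider region is at least $\alpha\beta/(1+b)$. The upper bound follows from~\eqref{eq:payoff}.

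For the lower bound, apply Corollary~\ref{cor:measure} to $Q^+$, with $\mu=\lambda$ on $Q$ and $\mu=0$ on the copies. The region $\psi(H)$ has length at least $\alpha$. It covers almost every point off the bridges with probability $\alpha$, and almost every point on them with probability at most $2\alpha$. The Hider shrinks it to a region of length $\alpha$. His expected overlap with any Searcher region is then at most $\alpha\beta+\alpha\min\{b,\beta\}$.
\end{proof}

The next result shows that a simple formula for all networks should not be expected.

\begin{proposition}\label{prop:hard}
Let $c=\pi=1$. Given a star $Q$ with rational arc lengths, it is NP-hard to decide whether $V(Q,1/2,1/2)=1/2$.
\end{proposition}

\begin{proof}
It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ can be split into two sets with equal sums \citep{karp1972}. We may assume that each $a_i$ is less than half the total, as other instances are trivial. Let $Q$ be the star with arc lengths $\ell_i=a_i/\sum_j a_j$. By Lemma~\ref{lem:uniform}(ii), the value is $1/2$ if and only if there is a uniform strategy of length $1/2$.

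An equal split gives such a strategy: choose either group of arcs with probability $1/2$. Conversely, every region of length $1/2$ contains the center, so a uniform strategy meets arc $i$ in an initial segment of some random length $L_i$. We have $\Pr(L_i\ge s)=1/2$ for almost all $s\in(0,\ell_i)$, so $L_i\in\{0,\ell_i\}$ almost surely. Almost every realization therefore gives an equal split.
\end{proof}

\section{Discrete Alignment Games on Graphs}\label{sec:discrete}

We now let the ground set be the set $[n]$ of edges of a connected graph $G$. The Hider chooses a connected set of $k$ edges, the Searcher chooses a connected set of $l$ edges, and the payoff is $c|S\setminus H|+\pi|H\setminus S|$. An edge is {\em pendant} if it has an end of degree $1$. Since edges are now indivisible, pendant edges are no longer an obstruction.

\begin{theorem}\label{thm:discrete}
For a connected graph $G$ with $n$ edges, the following are equivalent.
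\begin{enumerate}[(i)]
\item Every bridge of $G$ is pendant.
\item There is a random ordering of the edges in which all initial and final parts are connected and the position of each edge is uniformly distributed on $[n]$.
\item For all $k,l\in[n]$, the value of the game is $\big(c\,l(n-k)+\pi k(n-l)\big)/n$.
\end{enumerate}
In this case it is optimal for the Hider to take the first $k$ edges of the ordering in (ii), and for the Searcher to take the first $l$.
\end{theorem}

\begin{proof}
Assume (i), and turn each pendant edge into a loop by identifying its ends. This does not change which sets of edges are connected, and it makes the graph bridgeless. Take a reciprocal family on the expansion, and let $m_e$ be the midpoint of edge $e$. For each $e$, form a random ordering that lists $e$ first and the other edges of $G$ in the order given by $\sigma_{m_e}$.

As in the proof of Theorem~\ref{thm:main}, the first $j$ edges are connected when $e$ is replaced by one of its halves, so they are connected. The last $j<n$ edges are connected when the other half of $e$ is added. That half has a free end at $m_e$, so they are also connected without it.

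Let $Z_e(f)$ be the position of $f$ in the ordering that starts at $e$. For $f\ne e$, it is $2$ plus the number of midpoints in $A(m_e,m_f)$. By reciprocity, $Z_e(f)$ and $Z_f(e)$ have the same distribution. If $e$ is chosen uniformly, the probability that $f$ has position $j$ is therefore
\[
\frac1n\sum_{e}\Pr(Z_e(f)=j)=\frac1n\sum_e\Pr(Z_f(e)=j)=\frac1n .
\]
This proves (ii).

Given (ii), each of the stated strategies has expected overlap $kl/n$ with every strategy of the opponent. So both are optimal, and (iii) holds.

Finally, suppose that some bridge is not pendant, and take $k=l=n-1$. This bridge belongs to every connected set of $k$ edges. Hence the probabilities $p_e$ that an optimal Hider strategy contains $e$ sum to $k$ and are not all equal. By copying this strategy, the Searcher shows that the value is at most $(c+\pi)(k-\sum_ep_e^2)<(c+\pi)(k-k^2/n)$. So (iii) fails.
\end{proof}

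\section{Applications to Chords, Search and Fair Division}\label{sec:apps}

The {\em chord set} of a network is the set of $\alpha\in[0,1]$ such that every integrable function with $\int_Qf\,d\lambda=0$ integrates to zero over some region of length $\alpha$. \citet[Conjecture~6.3]{javaheri} conjectured the second statement below for graphs with arcs of equal length. The passage from uniform strategies to chords is his (Theorem~3.1 and Lemma~4.9 there), and we repeat it for arbitrary arc lengths.

\begin{corollary}\label{cor:chord}
The chord set of any network $Q$ contains $[0,\tau(Q)]$. It is equal to $[0,1]$ if and only if $Q$ is bridgeless.
\end{corollary}

\begin{proof}
The length $0$ is trivial, so let $0<\alpha\le\tau(Q)$. By Theorem~\ref{thm:threshold}, there is a uniform strategy $H$ of length $\alpha$. The expectation of $\int_Hf\,d\lambda$ is $\alpha\int_Qf\,d\lambda=0$. So there are regions $A,B$ of length $\alpha$ with $\int_Af\,d\lambda\le0\le\int_Bf\,d\lambda$. By the intermediate value theorem, it suffices to join them by a continuous path of regions of length $\alpha$.

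If $A$ and $B$ share a point, let $A(s)$ and $B(t)$ be expanding searches of them from that point. For $s\in[0,\alpha]$, put $C(s)=A(s)\cup B(t)$, where $t$ is least such that this set has length $\alpha$. For $s<s'$ we have $C(s')\setminus C(s)\subseteq A(s')\setminus A(s)$, so $\lambda(C(s)\triangle C(s'))\le2(s'-s)$. This is a path from $B$ to $A$. If $A$ and $B$ are disjoint, cut a path between them into pieces of length at most $\alpha$ and enlarge each to a region of length $\alpha$. This gives a chain in which consecutive regions meet.

If $Q$ has a bridge, take $\alpha$ as in the proof of Theorem~\ref{thm:game}, let $F$ be the middle third of the bridge, and put $f=\mathbf 1_F-\lambda(F)$. Its integral over every region of length $\alpha$ is $(1-\alpha)\lambda(F)>0$.
\end{proof}

Next, consider the game in which the Hider picks a point $x$, the Searcher picks an expanding search with any starting point, and she pays $g(T(x))$. For $g(t)=t$, the value on a bridgeless network is $1/2$, even with a prescribed start \citep{alpern2013}. With a free start, one strategy is optimal for every nondecreasing $g$, which includes deadlines and discounting.

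\begin{corollary}\label{cor:search}
On a bridgeless network, for every nondecreasing $g:[0,1]\to\mathbb R$, this game has value $\int_0^1g(t)\,dt$, and the search of Theorem~\ref{thm:main} is optimal.
\end{corollary}

\begin{proof}
If the Hider chooses $x$ according to $\lambda$, then $T(x)$ is uniform against every search. Under the search of Theorem~\ref{thm:main}, $T(x)$ is uniform unless $x$ is a node. A node $z$ is a limit of points $x_i$ that are not nodes, and $X(t)$ is closed, so $\Pr(T(z)\le t)\ge\limsup_i\Pr(x_i\in X(t))=t$. Hence nodes are no better for the Hider.
\end{proof}

Finally, \cite{bei2019} characterized the networks that can always be split into two connected pieces so that each of two agents gets half by her own valuation. On bridgeless networks, the shares may be unequal.

\begin{corollary}\label{cor:cake}
Let $Q$ be bridgeless, let $\mu,\nu$ be nonatomic probability measures on $Q$, and let $0<\alpha<1$. Then $Q$ is the union of two regions $H,H'$ with finite intersection such that $\mu(H)=\alpha$ and $\nu(H')\ge1-\alpha$.
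\end{corollary}

\begin{proof}
In Corollary~\ref{cor:measure}, the expectation of $\nu(H)$ is $\alpha$, so some realization has $\nu(H)\le\alpha$.
\end{proof}

\section{Conclusions}

When costs and penalties are proportional to length, the solution of the alignment game on the circle extends, for all lengths, to exactly the bridgeless networks. Random rotation is replaced by a reciprocal family of sweeps, which depends only on the underlying graph. The arc lengths enter through the choice of starting point and the stopping time, and the cost and penalty play no part in the fixed-length strategies. Table~\ref{tab:summary} collects the results on the game.

\begin{table}[ht]
\centering
\caption{Strategies and values for alignment games on networks}
\label{tab:summary}
\footnotesize
\begin{tabular}{p{5cm}p{4.6cm}p{5cm}}
\toprule
\textbf{Scenario} & \textbf{Strategies} & \textbf{Value}\\
\midrule
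Bridgeless network, any $\alpha,\beta$ & Stop a uniform reversible search. & $V_\circ=c\beta(1-\alpha)+\pi\alpha(1-\beta)$\\
\addlinespace
Any network, $\alpha,\beta\le\tau(Q)$ & Stop a partial sweep. & $V_\circ$\\
\addlinespace
Bridges of total length $b$ & Double the bridges (approximate). & Within $(c+\pi)\alpha b$ of $V_\circ$\\
\addlinespace
Stars, $\alpha=\beta=1/2$ & Not determined. & NP-hard to compute\\
\addlinespace
$k$ and $l$ edges, all bridges pendant & Stop a uniform edge ordering. & $(c\,l(n-k)+\pi k(n-l))/n$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain. For lengths above $\tau(Q)$ we have only bounds, and it would be interesting to extend the covering and packing strategies of the interval to networks whose bridges lie on a single path. In the discrete setting, the players could choose connected sets of vertices instead of edges. A random connected vertex ordering with uniform positions exists in every Hamiltonian graph and, by Theorem~\ref{thm:discrete}, in the line graph of every connected bridgeless graph. We do not know how to characterize the graphs that have one.

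\end{document}
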